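# Stability of Near-Best Prediction and the Geometry of Banach Spaces

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper is about the sensitivity of vector valued prediction to its data. Let $(\Omega,\Sigma,\mu)$ be a probability space and $X$ a real Banach space. The least error in predicting $f\in L^1_X$ from a sub-$\sigma$-field $\Sigma_0$ is
$$d_{\Sigma_0}(f)=\inf\{\|f-g\|_1: g\in L^1_X(\Sigma_0)\}.$$
Shintani and Ando [20] treated $X=\mathbb R$. Papageorgiou and Kandilakis [16, Theorem 4.1] let both $\Sigma_0$ and $f$ converge, with $X$ separable and reflexive. They proved that the best predictors are relatively weakly compact and cluster only at best predictors. Norm convergence cannot be expected, since even a real median can jump. They also found that near-best approximations from convex sets behave better than exact ones [16, Proposition 2.3].

The conditional expectation lies at the other extreme. It is Lipschitz in $f$ and, for bounded $f$, in $\Sigma_0$, but it guarantees only the error $2d_{\Sigma_0}(f)$. We ask whether the factor $2$ can be lowered to $1+\varepsilon$ without losing this stability. For atomless $\mu$ the answers are as follows.

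* Lipschitz dependence on the **function** is possible for every $\varepsilon>0$ and every equivalent norm if and only if $X$ is **isomorphic to a Hilbert space**.
* Lipschitz dependence on the **$\sigma$-field**, for bounded functions, is possible for every $\varepsilon>0$ and every equivalent norm if and only if $X$ is **B-convex**. Reflexivity plays no role. If $X$ is not B-convex, then in some equivalent norm no factor below $2$ is attainable.
* In both cases, when the condition on $X$ fails, stability fails for an open dense set of equivalent norms.

We also treat particular norms. A Banach lattice has the stability in the $\sigma$-field exactly when it has finite cotype. The usual norm of $L^r$, $1\le r<\infty$, has both kinds of stability. For infinite dimensional $L^r$, $1<r<\infty$, the best Hölder exponent in the function that is available in all equivalent norms is $\min(r,2)/\max(r,2)$. All the predictors that we construct converge in norm when $f$ and $\Sigma_0$ converge as in [16].

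In Section 2 we construct stable approximate medians of finitely many points. In Section 3 we find the obstructions, which already appear for three points. In Section 4 we pass to prediction.

Lipschitz selections of exact medians were studied by Bednov, Borodin and Chesnokova [2], and a stable approximate median in the Euclidean plane by Durocher and Kirkpatrick [8]. Uniform estimates for conditional expectations are due to Rogge [19] and Landers and Rogge [10]. Several of our devices are borrowed. Averaging over subsamples is Breiman's bagging [6], whose stabilizing effect in Hilbert and Banach spaces was studied by Soloff, Barber and Willett [21]. The lower bound for $\sigma$-fields uses the principle that a stable method cannot overfit [4]. The graph subspaces of Section 3 imitate Lindenstrauss and Tzafriri [11], although here the constraints hold only approximately. Smoothing by extension from a net is explained in [3, Chapter 2], and the exponent for $L^r$ is the one known from the extension of Hölder maps [14].

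We now fix the terminology. A *$c$-rule* assigns to each $f$ and $\Sigma_0$ an element $Q_{\Sigma_0}f\in L^1_X(\Sigma_0)$ with
$$\|f-Q_{\Sigma_0}f\|_1\le c\,d_{\Sigma_0}(f).$$
Nothing else is assumed about it. Following Boylan [5], let $\rho(\Sigma_1,\Sigma_2)$ be the Hausdorff distance between two $\sigma$-fields for the pseudometric $\mu(A\triangle B)$. We call a rule

(1) *Lipschitz in the $\sigma$-field* if $\|Q_{\Sigma_1}f-Q_{\Sigma_2}f\|_1\le L\|f\|_\infty\,\rho(\Sigma_1,\Sigma_2)$ for all bounded $f$;

(2) *uniformly continuous in the $\sigma$-field* if the left side in (1) tends to $0$ with $\rho(\Sigma_1,\Sigma_2)$, uniformly on bounded subsets of $L^\infty_X$;

(3) *$\alpha$-Hölder in the function*, $0<\alpha\le1$ (*Lipschitz* if $\alpha=1$), if for all $\Sigma_0,f,g$,
$$\|Q_{\Sigma_0}f-Q_{\Sigma_0}g\|_1\le L\|f-g\|_1^\alpha(\|f\|_1+\|g\|_1)^{1-\alpha};$$

(4) *convergent* if $Q_{\Sigma_n}f_n\to Q_{\Sigma_\infty}f$ in $L^1_X$ whenever $f_n\to f$ in $L^1_X$ and $E^{\Sigma_n}\psi\to E^{\Sigma_\infty}\psi$ in $L^1$ for every $\psi\in L^1$.

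The equivalent norms on $X$ carry the topology of uniform convergence on bounded sets. Let $p(X)\in[1,2]$ be the supremum of the Rademacher types of $X$. The space is *B-convex* if $p(X)>1$. Put
$$\alpha(X)=p(X)\big(1-1/p(X^*)\big).$$
We say that $X$ has *power types* $(p,q)$, $1<p\le2\le q<\infty$, if it has an equivalent norm with modulus of smoothness of power type $p$, and one with modulus of convexity of power type $q$. Every superreflexive space has some power types [17], and $L^r$, $1<r<\infty$, has $(\min(r,2),\max(r,2))$.

We write $\mathbb E$ for the average over $\sigma\in\{\pm1\}^n$, and $\sigma^i$ for $\sigma$ with its $i$th sign reversed. The following facts will be used; see [7] for background.

(A) (Dvoretzky; Maurey and Pisier [13].) An infinite dimensional $X$ contains almost isometric copies of all $\ell_2^n$ and all $\ell_{p(X)}^n$. If it has no finite cotype, it also contains such copies of all $\ell_\infty^n$.

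(B) (Pisier [18].) If $X$ is B-convex, so is $X^*$, and conversely. Both then have finite cotype. Moreover, the map $w\mapsto\sum_i\sigma_i\mathbb E(\sigma_iw)$ is bounded in $L^2$, uniformly in $n$, for functions with values in $X$, in $X^*$, or in their subspaces and quotients.

(C) (Kwapień [9].) If $X$ and $X^*$ have type $2$, then $X$ is isomorphic to a Hilbert space.

(D) All moments of a Rademacher sum are equivalent (Kahane). In a space of finite cotype, Gaussian sums are dominated in $L^2$ by Rademacher sums, with a constant depending only on the cotype and its constant [13]. Type $s$ of a space gives its dual cotype $s/(s-1)$ with the same constant.

(E) (Ball [1], Naor [14], Naor, Peres, Schramm and Sheffield [15].) If $X$ and $Y$ have power types $(p,q)$, every $(p/q)$-Hölder map from a subset of $Y$ into $X$ extends to $Y$. Its constant grows by a factor depending only on $X,Y,p,q$.

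## 2. Stability in Approximation

For $y=(y_1,\dots,y_m)\in X^m$, $m\ge2$, put $\|y\|=\max_i\|y_i\|$ and
$$\Phi_y(x)=\frac1m\sum_i\|y_i-x\|.$$
A map $h:X^m\to X$ is a *$c$-median map* if $\Phi_y(h(y))\le c\inf\Phi_y$ for all $y$. When $c\le2$, the triangle inequality gives
$$\|h(y)-z\|\le\Phi_y(h(y))+\Phi_y(z)\le3\Phi_y(z)\qquad(z\in X).\tag{2.1}$$
We call $h$ *$\alpha$-Hölder* if
$$\|h(y)-h(y')\|\le L\|y-y'\|^\alpha(\|y\|+\|y'\|)^{1-\alpha}.\tag{2.2}$$
It is enough to construct such maps on $\Delta=\{y:y_1=0,\ \|y\|=1\}$.

**Lemma 2.1.** *Let $0<\eta\le1$, and let $k:\Delta\to X$ be continuous with $\Phi_y(k(y))\le\inf\Phi_y+\eta/m$. Then there is a continuous symmetric $(1+\eta)$-median map on $X^m$. It satisfies (2.2) if $\|k(u)-k(u')\|\le L_0\|u-u'\|^\alpha$ on $\Delta$.*

*Proof.* On $\Delta$ we have $\inf\Phi_y\ge1/m$. So $k$ is optimal up to the factor $1+\eta$, and $\|k\|\le3$. For $y\in X^m$ let $r=\max_i\|y_i-y_1\|$ and $u=(y_i-y_1)_i/r$. Put $h(y)=y_1+rk(u)$, with $h(y)=y_1$ if $r=0$. This is a continuous $(1+\eta)$-median map.

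Let $d=\|y-y'\|$ and $r\ge r'$. Then $r-r'\le2d$, and $\|u-u'\|\le4d/r$ if $r'>0$. In the Hölder case it follows that
$$\|h(y)-h(y')\|\le7d+L_0(4d)^\alpha r^{1-\alpha},$$
which gives (2.2). Finally, average $h$ over the permutations of its arguments and use the convexity of $\Phi_y$. Q.E.D.

**Proposition 2.1.** *For every $X$, $m$ and $\eta>0$ there is a continuous symmetric $(1+\eta)$-median map on $X^m$. It can be chosen*

(i) *$(p/q)$-Hölder if $X$ has power types $(p,q)$;*

(ii) *Lipschitz if $X$ is an $L^r$-space, $1\le r<\infty$, with its usual norm.*

*Proof.* We construct $k$ on $\Delta$ with arbitrarily small additive error. An approximate minimizer of $\Phi_y$ remains one for all nearby $y$. A partition of unity and the convexity of $\Phi_y$ therefore give a continuous $k$.

(i) Let $|\cdot|$ be an equivalent uniformly convex norm. For $y\in\Delta$ the infimum of $\Phi_y$ may be taken over $2B_X$. Let $k_0(y)$ minimize $\Phi_y+\beta|\cdot|^2$ on $2B_X$. Its additive error tends to $0$ with $\beta$, uniformly in $y$. Since $|\cdot|^2$ is uniformly convex on $2B_X$ and $|\Phi_y-\Phi_{y'}|\le\|y-y'\|$, the map $k_0$ is uniformly continuous.

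Let $\alpha=p/q$ and $\gamma>0$. As $k_0$ is also bounded, there is $L>0$ with
$$\|k_0(y)-k_0(y')\|\le\gamma+L\|y-y'\|^\alpha.$$
Define $t$ by $Lt^\alpha=\gamma$, and take a maximal $t$-separated subset of $\Delta$. On it $k_0$ has Hölder constant at most $2L$. By (E), this restriction has an extension $k$ with constant $2CL$, where $C$ does not depend on $\gamma$. Then $\|k-k_0\|\le(2C+2)\gamma$ on $\Delta$, and $\gamma$ is arbitrary.

(ii) For $r=1$ take the pointwise median, that is, the $\lceil m/2\rceil$th order statistic. Now let $r>1$. For a probability vector $w$ and $b\in\mathbb R^m$, let $M_w(b)$ be the unique minimizer of $\sum_i w_i|b_i-\cdot|^r$. It is continuous in $(w,b)$ and positively homogeneous in $b$.

Let $x$ minimize $\Phi_y$. We claim that $x=M_w(y_1,\dots,y_m)$ pointwise for some $w$. This is clear if $x$ is one of the $y_i$. Otherwise take $w_i$ proportional to $\|y_i-x\|^{1-r}$. Differentiation shows that $x$ also minimizes $\sum_iw_i\|y_i-\cdot\|^r$, and this is a pointwise problem.

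Fix $\gamma>0$. By compactness there are finitely many positively homogeneous Lipschitz functions $M^j$ on $\mathbb R^m$ such that each $M_w$ is within $(\gamma/m)\max_i|b_i|$ of one of them. Applied pointwise, they define Lipschitz maps $h^j:X^m\to X$. For each $y\in\Delta$, some $h^j(y)$ is within $\gamma$ of a minimizer of $\Phi_y$. So the Lipschitz functions
$$\lambda_j(y)=\big(\inf\Phi_y+2\gamma-\Phi_y(h^j(y))\big)^+$$
have sum at least $\gamma$ on $\Delta$. Hence $k=\sum_j\lambda_jh^j/\sum_j\lambda_j$ is Lipschitz on $\Delta$, with additive error at most $2\gamma$. Q.E.D.

For the next result assume that $X$ is a Banach lattice of finite cotype. It is then $q$-concave for some $2\le q<\infty$, with a constant $M$, and $X^*$ is $q/(q-1)$-convex with the same constant [12, Sections 1.d and 1.f].

**Proposition 2.2.** *For each $\eta>0$ there is $K$, independent of $m$, such that the map in Proposition 2.1 can also be required to satisfy*
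$$|h(y)-z|\le\frac{2K+1}{m}\sum_i|y_i-z|\qquad(z\in X).\tag{2.3}$$

*Proof.* We may assume $\eta\le1$. Start from a $(1+\eta/2)$-median map $h_0$. Let $\bar y$ be the mean of the $y_i$ and $u=\frac1m\sum_i|y_i-\bar y|$. Let $h(y)$ be the truncation of $h_0(y)$ to the order interval $[\bar y-Ku,\bar y+Ku]$. This preserves symmetry, continuity and (2.2), and it gives (2.3).

Put $g_i=(|y_i-h(y)|-|y_i-h_0(y)|)^+$. For real numbers, $g_i\le|h_0(y)-\bar y|$. Also $g_i=0$ unless $|y_i-\bar y|>Ku$, which happens for at most $m/K$ indices. Thus
$$\Big(\sum_ig_i^q\Big)^{1/q}\le(m/K)^{1/q}|h_0(y)-\bar y|.$$
By the functional calculus [12, Section 1.d], this holds in $X$. Now $q$-concavity and (2.1) give
$$\frac1m\sum_i\|g_i\|\le MK^{-1/q}\|h_0(y)-\bar y\|\le4MK^{-1/q}\inf\Phi_y.$$
Choose $K$ with $4MK^{-1/q}\le\eta/2$. Q.E.D.

## 3. Instability under Renorming

Throughout this section $X$ is infinite dimensional. The first lemma, a form of Mazur's argument, lets us place finite configurations so that they do not interact.

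**Lemma 3.1.** *Let $G\subseteq X$ and $G'\subseteq X^*$ be finite dimensional subspaces.*

(i) *There is a closed subspace $Y\subseteq G'_\perp$ of finite codimension in $X$ with this property. Every functional $\zeta$ on a finite dimensional subspace of $Y$ extends to an element of $G^\perp$ of norm at most $3\|\zeta\|$.*

(ii) *There is a closed subspace $Y'\subseteq G^\perp$ of finite codimension in $X^*$ with this property. Every functional $\zeta$ on a finite dimensional subspace of $Y'$ is evaluation at an element of $G'_\perp$ of norm at most $4\|\zeta\|$.*

*Proof.* Choose finitely many unit functionals whose maximum is at least $\|g\|/2$ at each $g\in G$. Intersect their kernels with $G'_\perp$ to get $Y$. Then $\|y\|\le3\|g+y\|$ for $g\in G$ and $y\in Y$. Extend $\zeta$ by zero on $G$ and apply the Hahn–Banach theorem. For (ii), norm $G'$ by finitely many unit vectors of $X$, argue in the same way, and finish with Helly's lemma. Q.E.D.

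The second lemma shows that a small change of the norm can hide any three seminorms inside the median problem for a triangle.

**Lemma 3.2.** *Let $0<\theta\le1/4$ and $\kappa=1+3\theta$. There are $a_1,a_2,a_3\in X$ and a bounded projection $P$ onto a subspace $Z$ of finite codimension with the following property. For any continuous seminorms $\varphi_1,\varphi_2,\varphi_3$ on $Z$, there are $\lambda>0$ and a norm with $\|x\|\le|x|\le(1+4\theta)\|x\|$ such that, for $x\in X$ and $z,z_k\in Z$,*
$$\sum_{k=1}^3|a_k+z_k-x|\ge3\kappa+\lambda\sum_{k=1}^3\varphi_k(z_k-Px),\tag{3.1}$$
$$|a_k+z|\le\kappa+\lambda\varphi_k(z)+2\|z\|^2/\theta.\tag{3.2}$$

*Proof.* By (A) applied to $X^*$, there is a contraction of $X$ onto the Euclidean plane under which every unit vector has a preimage of norm at most $1+2\theta$. Take three unit vectors at mutual angles $2\pi/3$. They yield vectors $a_k$ and functionals $a_k^*$ with
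$$\|a_k\|\le1+2\theta,\quad\|a_k^*\|\le1,\quad\sum_ka_k^*=0,\quad a_k^*(a_k)=1,\quad a_j^*(a_k)=-\tfrac12\ \ (j\ne k).$$
Choose a closed subspace $Z\subseteq\bigcap_k\ker a_k^*$ of finite codimension that meets the span of the $a_k$ only in $0$. Let $P$ be a bounded projection onto $Z$ with $Pa_k=0$. Choose $\lambda$ so that $\lambda\varphi_k(Px)\le\theta\|x\|$ for all $k$ and $x$, and put
$$|x|=\max\Big\{\|x\|,\ \max_k\big(\kappa|a_k^*(x)|+\lambda\varphi_k(Px)\big)\Big\}.$$
Then $|a_k+z_k-x|\ge\kappa(1-a_k^*(x))+\lambda\varphi_k(z_k-Px)$, and summing gives (3.1).

If $\|z\|\le\theta$, then $\|a_k+z\|\le\kappa$ and $\kappa/2+\lambda\varphi_j(z)\le\kappa$ for every $j$. Hence $|a_k+z|=\kappa+\lambda\varphi_k(z)$. If $\|z\|>\theta$, then $|a_k+z|\le\kappa+2\|z\|\le\kappa+2\|z\|^2/\theta$. Q.E.D.

For the rest of the section let $0<\alpha\le1$, and assume that
$$\alpha>\alpha(X),\quad\text{or}\quad\alpha=1\text{ and }X\text{ is not isomorphic to a Hilbert space.}\tag{3.3}$$
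This condition passes to closed subspaces of finite codimension.

By a *system* we mean vectors $u_1,\dots,u_n$ and functionals $v_1^*,\dots,v_n^*$, together with vectors $v(\sigma)$ and functionals $u^*(\sigma)$ indexed by $\sigma\in\{\pm1\}^n$. We write $u(\sigma)=\sum_i\sigma_iu_i$ and $v^*(\sigma)=\sum_i\sigma_iv_i^*$. The functions $v$ and $u^*$ need not be linear in $\sigma$.

**Lemma 3.3.** *There are a constant $C$ and a sequence of systems such that:*

(a) *in each system, the $L^4$-norms of $u,v,u^*,v^*$ are at most $C$, and $\mathbb E\langle u^*(\sigma),u(\sigma)\rangle=1$;*

(b) *in each system, for all $\sigma$ and $\tau$,*
$$\langle u^*(\sigma),u(\tau)\rangle=\langle v^*(\sigma),v(\tau)\rangle,\qquad\langle u^*(\sigma),v(\tau)\rangle=\langle v^*(\sigma),u(\tau)\rangle=0;$$

(c) *the functionals of each system annihilate the vectors of all the others;*

(d) *$\sum_i\|u_i\|^\alpha\|v_i^*\|\to0$ along the sequence.*

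*Proof.* Say that $w_1,\dots,w_n$ *carry* a matrix $N$ if there are functionals $\zeta_i$ on their span with $\zeta_i(w_j)=N_{ij}$, such that $\sum_i\sigma_iw_i$ and $\sum_i\sigma_i\zeta_i$ have $L^4$-norm at most $C_0$. Here $C_0$ will depend only on $X$.

We first find vectors $u_j\in X$ carrying a matrix of trace $1$, and functionals $v_i^*\in X^*$ carrying its transpose, with the sum in (d) as small as we please. Each family can be taken in a prescribed closed subspace of finite codimension. The second subspace may be prescribed after the first family has been chosen.

*Case 1: $\alpha>\alpha(X)$.* Let $p=p(X)$ and $s=p(X^*)$. Using (A), take $u_j=n^{-1/p}e_j$ in a $2$-isomorphic copy of $\ell_p^n$, and $v_i^*=n^{-1/s}e_i$ in such a copy of $\ell_s^n$. Both families carry $I/n$. The sum in (d) is $O(n^{1-\alpha/p-1/s})$, and the exponent is negative.

*Case 2: $\alpha=1=\alpha(X)$, and $X$ is not isomorphic to a Hilbert space.* Then $X$ is B-convex. By (C), one of $X,X^*$ fails type $2$; call it $W$. Every closed subspace of finite codimension in $W$ also fails type $2$. So, for any $\gamma>0$, it contains $w_1,\dots,w_n$ with
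$$\mathbb E\Big\|\sum_i\sigma_iw_i\Big\|^2=1,\qquad\sum_i\|w_i\|^2\le\gamma^2.$$
Let $F$ be their span. Take an $F^*$-valued function $\zeta$ of $L^2$-norm one that norms $\sum_i\sigma_iw_i$, and put $\zeta_i=\mathbb E(\sigma_i\zeta)$. By (B) and (D), the $w_j$ carry $N=(\zeta_i(w_j))$, and $\operatorname{tr}N=1$.

If $U$ is an orthogonal matrix and $g$ a standard Gaussian vector, then $\sum_{i,j}U_{ij}N_{ij}$ is the expectation of
$$\Big\langle\sum_ig_i\zeta_i,\ \sum_j(U^{T}g)_jw_j\Big\rangle.$$
Since $U^Tg$ is again standard Gaussian, (D) bounds this by a constant $C_1$ depending only on $X$. Thus $N$ has nuclear norm at most $C_1$. By the singular value decomposition, $N_{ij}=\langle b_i,c_j\rangle$ with $b_i,c_j\in\ell_2^n$ and
$$\sum_i\|b_i\|^2=\sum_j\|c_j\|^2\le C_1.$$
Place the $b_i$ in a $2$-isomorphic copy of $\ell_2^n$ in the other one of the spaces $X,X^*$. There they carry $N^T$, the functionals being given by the $c_j$. By the Cauchy–Schwarz inequality, the sum in (d) is $O(\gamma)$.

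We now build the systems one family at a time. At each step let $G$ and $G'$ be the spans of all vectors and all functionals chosen so far. The $u_j$ are taken in the space $Y$ of Lemma 3.1(i), and $u^*(\sigma)\in G^\perp$ extends the corresponding Rademacher sum of functionals. The $v_i^*$ are taken in the space $Y'$ of Lemma 3.1(ii), and $v(\sigma)\in G'_\perp$ represents the corresponding sum.

If the $u_j$ carry $N$, then both sides of the first identity in (b) equal $\sum_{i,j}\sigma_iN_{ij}\tau_j$. The other identities and (c) follow from the placement. Finally, (a) holds with $C=4C_0$. Q.E.D.

We can now prove the main result of this section.

**Theorem 3.1.** *Assume (3.3). Then there is an open dense set of equivalent norms on $X$, for each of which there is $\varepsilon>0$ such that no $(1+\varepsilon)$-median map on $X^3$ is $\alpha$-Hölder.*

*Proof.* If two norms agree up to a factor $\beta\ge1$, a $c$-median map for one is a $\beta^2c$-median map for the other. So the set of norms in question is open.

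To prove density, start from any equivalent norm $\|\cdot\|$ and any small $\theta$. Apply Lemma 3.2, and take the systems of Lemma 3.3 in the space $Z$. Let $E_1$ be the closed span of all the vectors $u(\sigma)+v(\sigma)$, and $E_2$ that of all the vectors $v(\sigma)$, from all systems. By (b) and (c), $u^*(\sigma)-v^*(\sigma)$ annihilates $E_1$ and $u^*(\sigma)$ annihilates $E_2$. Let $|\cdot|$ be the norm corresponding to
$$\varphi_1=\operatorname{dist}(\cdot,E_1),\qquad\varphi_2=\operatorname{dist}(\cdot,E_2),\qquad\varphi_3=0.$$

Let $h$ be a $(1+\varepsilon)$-median map for $|\cdot|$, with $\varepsilon\le1$. For $\delta>0$ and one of the systems, put
$$t(\sigma)=\delta^{-1}Ph\big(a_1,\ a_2+\delta u(\sigma),\ a_3\big),\qquad e(\sigma)=\varphi_1(t(\sigma))+\varphi_2(u(\sigma)-t(\sigma)).$$
By (3.1), the sum of the distances from the value of $h$ to the three points is at least $3\kappa+\lambda\delta e(\sigma)$. By (3.2), the same sum for the competitor $\delta(u(\sigma)+v(\sigma))$ is at most $3\kappa+2\delta^2D(\sigma)/\theta$, where
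$$D=2\|u+v\|^2+\|v\|^2.$$
Therefore $\lambda\delta e\le3\kappa\varepsilon+4\delta^2D/\theta$. Since $(\mathbb ED^2)^{1/2}\le9C^2$, we obtain
$$(\mathbb Ee^2)^{1/2}\le\frac{3\kappa\varepsilon}{\lambda\delta}+\frac{36C^2\delta}{\lambda\theta}.$$
Fix $\delta$, and then $\varepsilon$, so that the right side is at most $1/(4C)$. These choices depend neither on $h$ nor on the system.

Now write
$$\langle v^*,t\rangle=\langle u^*,u\rangle-\langle u^*,u-t\rangle-\langle u^*-v^*,t\rangle.$$
The last two terms together have absolute value at most $(\|u^*\|+\|v^*\|)e$. Hence $\mathbb E\langle v^*,t\rangle\ge1/2$. On the other hand,
$$\mathbb E\langle v^*,t\rangle=\frac12\sum_i\mathbb E\,\sigma_i\langle v_i^*,t(\sigma)-t(\sigma^i)\rangle.$$
Suppose that $h$ is $\alpha$-Hölder. As $\mathbb E\|u\|\le C$, (2.2) gives $\mathbb E\|t(\sigma)-t(\sigma^i)\|\le L_1\|u_i\|^\alpha$, with $L_1$ independent of the system. Thus $1\le L_1\sum_i\|u_i\|^\alpha\|v_i^*\|$ for every system, contradicting (d). Q.E.D.

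## 4. Prediction Sequences in $L^1_X$

We begin with an estimate for conditional expectations, of the kind found in [10, 19]. We include a proof because the constant must not depend on $X$.

**Lemma 4.1.** *For every Banach space $X$ and $f\in L^\infty_X$,*
$$\|E^{\Sigma_1}f-E^{\Sigma_2}f\|_1\le16\|f\|_\infty\,\rho(\Sigma_1,\Sigma_2).$$

*Proof.* We may assume that $f$ is simple, that $X$ is finite dimensional and that $\|f\|_\infty\le1$. Write $\rho=\rho(\Sigma_1,\Sigma_2)$. For $A\in\Sigma_1$, the $L^2$-minimality of conditional expectation gives $\|\chi_A-E^{\Sigma_2}\chi_A\|_2^2\le\rho$.

Let $\{A_k\}$ be a finite $\Sigma_1$-partition and $p_k=E^{\Sigma_2}\chi_{A_k}$. Since $\sum_k\sigma_k\chi_{A_k}=2\chi_A-1$ for some $A\in\Sigma_1$,
$$\sum_k\|\chi_{A_k}-p_k\|_1=2\sum_k\|\chi_{A_k}-p_k\|_2^2=2\,\mathbb E\Big\|\sum_k\sigma_k(\chi_{A_k}-p_k)\Big\|_2^2\le8\rho.$$
So $\|g-E^{\Sigma_2}g\|_1\le8\rho$ for every $\Sigma_1$-measurable $g$ with values in the unit ball of a finite dimensional space. The same holds with the indices interchanged.

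Take $g=E^{\Sigma_1}f$ and write $g-E^{\Sigma_2}f=(g-E^{\Sigma_2}g)+E^{\Sigma_2}(g-f)$. The first term has norm at most $8\rho$. Pairing the second with a $\Sigma_2$-measurable $H:\Omega\to B_{X^*}$ gives $\int\langle E^{\Sigma_1}H-H,f\rangle\,d\mu\le8\rho$. Q.E.D.

Next we pass from $m$ points to an arbitrary distribution, with $m$ independent of the distribution. For the next two results assume that $X$ is B-convex or is a Banach lattice of finite cotype.

**Lemma 4.2.** *For each $\varepsilon>0$ there are $m$ and a continuous symmetric $2$-median map $h$ on $X^m$ with the following property. For every Radon probability $\nu$ on $X$ with finite first moment, the point $b(\nu)=\int h\,d\nu^{\otimes m}$ satisfies*
$$\int\|y-b(\nu)\|\,d\nu(y)\le(1+\varepsilon)\inf_{z\in X}\int\|y-z\|\,d\nu(y).$$
*In cases (i) and (ii) of Proposition 2.1, $h$ can be chosen with the regularity stated there.*

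*Proof.* Let $\eta=\min(1,\varepsilon/2)$. Take the $(1+\eta)$-median map of Proposition 2.1, or of Proposition 2.2 in the lattice case. We choose $m$ below.

Fix $z,y_1,\dots,y_{2m}\in X$ and put $D=\frac1{2m}\sum_i\|y_i-z\|$. Let $S$ be a uniformly random $m$-element subset of $\{1,\dots,2m\}$, and $h_S=h((y_i)_{i\in S})$. Put $s_i=1$ for $i\in S$ and $s_i=-1$ otherwise. Let $h_i^+$ and $h_i^-$ be the averages of $h_S$ over the sets that contain $i$ and that omit $i$, respectively. By convexity,
$$\frac1{2m}\sum_i\|y_i-h_i^+\|\le\mathbb E_S\,\frac1m\sum_{i\in S}\|y_i-h_S\|\le(1+\eta)D.$$
Also $h_i^+-h_i^-=2\,\mathbb E_S\,s_i(h_S-z)$. Choose $x_i^*\in B_{X^*}$ norming these differences. Then
$$R:=\frac1{2m}\sum_i\|h_i^+-h_i^-\|=\frac1m\,\mathbb E_S\Big\langle\sum_is_ix_i^*,\ h_S-z\Big\rangle.$$
We may generate $S$ by pairing the indices at random and choosing one member of each pair by a fair coin. Given the pairing, $\sum_is_ix_i^*=2\sum_{k=1}^m\sigma_kz_k^*$ with $z_k^*\in B_{X^*}$.

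Suppose first that $X$ is B-convex, so that $X^*$ has some type $s>1$, with a constant $T$. By (2.1), $\|h_S-z\|\le6D$. Hence $R\le12Tm^{1/s-1}D$.

In the lattice case, (2.3) gives $|h_S-z|\le2(2K+1)w$, where $w=\frac1{2m}\sum_i|y_i-z|$ has norm at most $D$. With $q'=q/(q-1)\le2$ we have
$$\mathbb E\Big|\sum_k\sigma_kz_k^*\Big|\le\Big(\sum_k|z_k^*|^2\Big)^{1/2}\le\Big(\sum_k|z_k^*|^{q'}\Big)^{1/q'}.$$
The last element has norm at most $Mm^{1/q'}$. Hence $R\le4(2K+1)Mm^{-1/q}D$.

In either case a large $m$ gives $R\le\varepsilon D/2$, and therefore
$$\frac1{2m}\sum_i\|y_i-h_i^-\|\le(1+\varepsilon)D.$$
Now let the $y_i$ be independent with law $\nu$. Then $h_i^-$ is independent of $y_i$ and has mean $b(\nu)$. Take expectations and apply Jensen's inequality. Q.E.D.

**Theorem 4.1.** *Let $X$ be B-convex or a Banach lattice of finite cotype. On every probability space and for every $\varepsilon>0$, there is a $(1+\varepsilon)$-rule that is convergent and Lipschitz in the $\sigma$-field. The same rule can be chosen*

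(i) *$(p/q)$-Hölder in the function if $X$ has power types $(p,q)$;*

(ii) *Lipschitz in the function if $X$ is an $L^r$-space, $1\le r<\infty$, with its usual norm.*

*Proof.* Since $f$ is essentially separably valued, it has a regular conditional law $\nu_\omega$ given $\Sigma_0$. With $b$ as in Lemma 4.2, put
$$Q_{\Sigma_0}f(\omega)=b(\nu_\omega).$$
This function is separably valued and scalarly $\Sigma_0$-measurable. By (2.1), its norm is at most $3E^{\Sigma_0}\|f\|$. Given $g\in L^1_X(\Sigma_0)$, apply Lemma 4.2 to $\nu_\omega$ with $z=g(\omega)$, and integrate. This shows that $Q$ is a $(1+\varepsilon)$-rule.

Let $f_n\to f$ and $\Sigma_n\to\Sigma_\infty$ as in (4). Almost all values of these functions lie in one separable closed subspace. On it choose countably many bounded Lipschitz functions that determine weak convergence of probabilities, and add the norm to the list. For each $\psi$ in the list, $E^{\Sigma_n}\psi(f_n)\to E^{\Sigma_\infty}\psi(f)$ in $L^1$. Every subsequence has a further one along which all these limits hold almost everywhere.

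For almost every $\omega$, the conditional laws $\nu_{n,\omega}$ then converge weakly to $\nu_\omega$, and their first moments converge. By Skorokhod's theorem they are the laws of random vectors that converge almost surely, and hence in mean. Take $m$ independent copies of this sequence. The continuity of $h$ and (2.1) give $b(\nu_{n,\omega})\to b(\nu_\omega)$. The majorants $3E^{\Sigma_n}\|f_n\|$ converge in $L^1$, so Vitali's theorem shows that $Q$ is convergent.

Next let $f=\sum_{k=1}^N\chi_{F_k}y_k$, where $\{F_k\}$ is a partition. By (2.1), $\|h\|\le3\|f\|_\infty$ on $m$-tuples of values of $f$. Changing the $m$ factors of the product measure one at a time, we get
$$\|Q_{\Sigma_1}f(\omega)-Q_{\Sigma_2}f(\omega)\|\le3m\|f\|_\infty\sum_k|E^{\Sigma_1}\chi_{F_k}(\omega)-E^{\Sigma_2}\chi_{F_k}(\omega)|.$$
Lemma 4.1, applied to the $\ell_1^N$-valued function $\sum_k\chi_{F_k}e_k$, gives (1) with $L=48m$. Since $Q$ is convergent, this extends to all bounded $f$.

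Finally, suppose that $h$ satisfies (2.2). Integrate (2.2) against the $m$th power of the conditional law of the pair $(f,g)$, and then over $\Omega$. Hölder's inequality gives (3). Q.E.D.

For the converse results assume that $\mu$ is atomless.

**Theorem 4.2.** *Let $\mu$ be atomless.*

(i) *If $X$ has no finite cotype, then no $c$-rule with $c<2$ is uniformly continuous in the $\sigma$-field.*

(ii) *If $X$ is not B-convex, the conclusion of (i) holds for some equivalent norm.*

(iii) *If $X$ is not B-convex, there is an open dense set of equivalent norms, for each of which there is $\varepsilon>0$ such that no $(1+\varepsilon)$-rule is uniformly continuous in the $\sigma$-field.*

*Proof.* We use a continuous seminorm $\varphi$ and, for each $n$, vectors $e_1,\dots,e_n$ and $b_\sigma$ ($\sigma\in\{\pm1\}^n$), bounded uniformly in $n$, together with functionals $e_i^*$ such that
$$|e_i^*|\le\varphi,\qquad e_i^*(e_i)=1,\qquad\varphi(\sigma_ie_i-b_\sigma)\le\tfrac12+\tfrac1n.\tag{4.1}$$
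Let $t$ be any vector valued function of $\sigma$. Then $\varphi(\sigma_ie_i-t(\sigma))\ge1-\sigma_ie_i^*(t(\sigma))$, and $2\,\mathbb E\,\sigma_ie_i^*(t(\sigma))\le\mathbb E\,\varphi(t(\sigma)-t(\sigma^i))$. Therefore
$$\frac1n\sum_i\mathbb E\,\varphi(t(\sigma)-t(\sigma^i))\ge2-\frac2n\sum_i\mathbb E\,\varphi(\sigma_ie_i-t(\sigma)).\tag{4.2}$$

(i) By (A), we obtain (4.1) with $\varphi=\|\cdot\|$ from almost isometric copies of $\ell_\infty^n$, taking $b_\sigma=\frac12\sum_j\sigma_je_j$.

Partition $\Omega$ into $2n$ sets $I_{i,\pm1}$ of equal measure, and let $f=se_i$ on $I_{i,s}$. Put $A_\sigma=\bigcup_iI_{i,\sigma_i}$, and let $\Sigma_\sigma$ be the $\sigma$-field with atoms $A_\sigma$ and $A_{-\sigma}$. Then
$$d_{\Sigma_\sigma}(f)\le\tfrac12+\tfrac1n,\qquad\rho(\Sigma_\sigma,\Sigma_{\sigma^i})\le\tfrac1n.$$
For a $c$-rule $Q$, let $t(\sigma)$ be the value of $Q_{\Sigma_\sigma}f$ on $A_\sigma$. The right side of (4.2) is at least $2-c-2c/n$. Since $\mu(A_\sigma\cap A_{\sigma^i})=(n-1)/(2n)$, there are $\sigma$ and $i$ with
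$$\|Q_{\Sigma_\sigma}f-Q_{\Sigma_{\sigma^i}}f\|_1\ge\frac{n-1}{2n}\Big(2-c-\frac{2c}n\Big).$$
The functions $f$ are uniformly bounded, and the right side tends to $1-c/2>0$.

(ii) Use (A) and Lemma 3.1(i) successively for $n=1,2,\dots$. We find vectors $e_i,b_\sigma$ of norm at most $1$ that have a lower $\ell_1$-estimate with constant $1/2$. We also find functionals of norm at most $6$ with
$$e_i^*(e_j)=\delta_{ij},\qquad e_i^*(b_\sigma)=\sigma_i/2,$$
which vanish on the vectors of all other stages. Let $\varphi_0$ be the supremum of the $|e_i^*|$ over all stages. Then $\varphi_0(\sigma_ie_i-b_\sigma)=1/2$. Thus (4.1) holds for $\varphi_0$, and also for the equivalent norm $\max(\varphi_0,\|\cdot\|/4)$. The argument of (i) applies to this norm.

(iii) Openness follows as in Theorem 3.1. Start from any equivalent norm and apply Lemma 3.2. The space $Z$ is not B-convex, so we may carry out the construction of (ii) in $Z$. Let $|\cdot|$ be the norm obtained by taking all three seminorms equal to $\varphi_0$.

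Divide each $I_{i,s}$ into three sets of equal measure, and let $f=a_k+\delta se_i$ on the $k$th of them. Let $Q$ be a $(1+\varepsilon)$-rule for $|\cdot|$, let $x(\sigma)$ be the value of $Q_{\Sigma_\sigma}f$ on $A_\sigma$, and put $t(\sigma)=\delta^{-1}Px(\sigma)$. Compare $x(\sigma)$ with $\delta b_\sigma$. By (3.1) and (3.2),
$$\kappa+\frac{\lambda\delta}{n}\sum_i\mathbb E\,\varphi_0(\sigma_ie_i-t(\sigma))\le(1+\varepsilon)\Big(\kappa+\frac{\lambda\delta}2+\frac{8\delta^2}\theta\Big).$$
Choose $\delta$ and then $\varepsilon$, independently of $n$, so that this forces $\frac1n\sum_i\mathbb E\,\varphi_0(\sigma_ie_i-t(\sigma))\le3/4$. By (4.2), there are $\sigma$ and $i$ with $\varphi_0(Px(\sigma)-Px(\sigma^i))\ge\delta/2$. As in (i), this excludes uniform continuity. Q.E.D.

We can now state the characterizations announced in the Introduction.

**Theorem 4.3.** *Let $\mu$ be atomless and let $X$ be a real Banach space.*

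(a) *There are $(1+\varepsilon)$-rules that are Lipschitz in the function, for every $\varepsilon>0$ and every equivalent norm, if and only if $X$ is isomorphic to a Hilbert space.*

(b) *There are $(1+\varepsilon)$-rules that are Lipschitz in the $\sigma$-field, for every $\varepsilon>0$ and every equivalent norm, if and only if $X$ is B-convex. The same is true with "uniformly continuous" in place of "Lipschitz".*

(c) *A Banach lattice, in its given norm, has $(1+\varepsilon)$-rules that are Lipschitz in the $\sigma$-field for every $\varepsilon>0$ if and only if it has finite cotype.*

(d) *Let $X$ be an infinite dimensional $L^r$-space, $1<r<\infty$. There are $(1+\varepsilon)$-rules that are $\alpha$-Hölder in the function, for every $\varepsilon>0$ and every equivalent norm, if and only if $\alpha\le\min(r,2)/\max(r,2)$.*

*When the condition in (a), (b) or (d) fails, the corresponding property fails for an open dense set of equivalent norms.*

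*Proof.* Parts (b) and (c) follow from Theorems 4.1 and 4.2. Sufficiency in (a) and (d) follows from Theorem 4.1(i), since (3) for one exponent implies it for all smaller ones.

For necessity, take $\Sigma_0$ trivial, and restrict a rule to the functions that are constant on each of three fixed sets of measure $1/3$. A $(1+\varepsilon)$-rule that is $\alpha$-Hölder in the function then becomes an $\alpha$-Hölder $(1+\varepsilon)$-median map on $X^3$. Apply Theorem 3.1, noting for (d) that $\alpha(L^r)=\min(r,2)/\max(r,2)$. Q.E.D.

*Remarks.* (1) The constant $2$ in Theorem 4.2 is sharp. The conditional expectation is a $2$-rule in every Banach space, and it is Lipschitz in the $\sigma$-field by Lemma 4.1. So for bounded functions with values in $c_0$ or $C[0,1]$, no rule that is uniformly continuous in the $\sigma$-field has a better guarantee than the linear one.

(2) Theorem 4.1(i) gives Hölder stability in the function for every superreflexive space. We have not determined which other B-convex spaces admit near-best rules that are merely uniformly continuous in the function, nor the optimal dependence of the constants on $\varepsilon$.
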